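\documentclass[preprint,aps]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\J}{\mathcal{J}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\Sp}{{\rm Sp}}
\newcommand{\OSp}{{\rm OSp}}
\newcommand{\spl}{{\rm sp}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\diag}{{\rm diag}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Onset and Number of Traps for Optimization on the Symplectic Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Frobenius distance to a target matrix has no traps (non-global local minima) on the unitary group, whatever the target. On the symplectic group $\Sp(2N,\R)$, Wu, Chakrabarti and Rabitz proved the same for targets that are exactly symplectic. This paper determines how far the target can be moved off the group. It is shown that the local minimum is unique whenever the target lies at Frobenius distance less than $\sqrt2$ from the group, and that $\sqrt2$ is optimal for every $N\ge2$. Uniqueness also holds up to spectral distance $1/3$, a constant that cannot be raised above $1$ for $N\ge2$. For $N\ge25$ there are open sets of targets, arbitrarily close to twice the identity, with at least $2^{n(n+1)/12}$ nondegenerate local minima, where $n=\lfloor N/25\rfloor$. Consequently the largest possible number of nondegenerate local minima is $2^{\Theta(N^2)}$.
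\end{abstract}

\maketitle

\section{Introduction}

Whether a local search can solve a matrix least-squares problem depends first on whether the cost has traps, that is, local minima that are not global. On the compact classical groups the squared distance to a target is a linear trace function. The critical points of such functions were studied by Frankel \cite{Frankel} and applied to matching problems by Brockett \cite{Brockett}. On the unitary group there are no traps for any target, unitary or not.

Wu, Chakrabarti and Rabitz \cite{WCR} took up the noncompact problem
\begin{equation}\label{cost}
\J(S)=\|S-W\|^2,\qquad S\in\Sp(2N,\R),
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. For a symplectic target $W$ they classified the critical submanifolds, of which there are $2^{O(N\log N)}$, and showed that all except $S=W$ are saddles. Their solution depends on a commutation relation derived from $W\in\Sp(2N,\R)$. A measured transfer matrix, a gate subject to loss, or an average of symplectic matrices need not meet this hypothesis.

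For general $W$, (\ref{cost}) is the nearest symplectic matrix problem. It occurs in Fiori's work on averaging optical systems \cite{Fiori}. Birtea, Ca\c{s}u and Com\u{a}nescu \cite{BCC} gave optimality conditions, and Gao, Son, Absil and Stykel \cite{GSAS} developed Riemannian algorithms. Baaijens and Draisma \cite{BD} counted the complex critical points for small $N$. The closest recent work is that of Xie, Zhu and Tang \cite{XZT} on $2n\times2k$ symplectic matrices. They proved that for $n\ge2k-1$ every second-order critical point is a global minimum, for every target, and they constructed duality gaps for $k\le n\le2k-2$. For the group itself, where $n=k=N$, this dimension condition holds only when $N=1$.

Here we ask how much error in the target the theorem of \cite{WCR} tolerates, and how badly it can fail. Theorem \ref{t1} shows that the local minimum is unique whenever $\min\J<2$; the theorem of \cite{WCR} is the case $\min\J=0$. The same conclusion holds if $W$ is within spectral distance $1/3$ of the group. Neither condition involves $N$ or the amount of squeezing in the target. Theorem \ref{t2} produces, for every $N\ge2$, traps with cost arbitrarily close to $2$, so the first condition is sharp. Theorem \ref{t3} shows that suitable targets arbitrarily close to $2I$ have $2^{\Omega(N^2)}$ nondegenerate local minima, which matches the B\'ezout bound up to the constant in the exponent. That construction borrows Strassen's degeneration of matrix multiplication \cite{Strassen} from algebraic complexity theory. We know of no earlier determination of either the threshold or the growth rate.

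Section II fixes notation. Section III locates the second-order critical points when the target is near the group. Section IV proves uniqueness and its sharpness. Section V constructs the targets with many traps. Examples follow in Section VI and conclusions in Section VII. One norm estimate is deferred to the Appendix.

\section{Preliminaries on the geometry of the group}

Let $J=\left(\begin{smallmatrix}0&I_N\\-I_N&0\end{smallmatrix}\right)$. We write $\la A,B\ra=\tr A^*B$, $\|A\|_2$ for the spectral norm, and $|v|$ for the length of a vector. For a real $2N\times2N$ matrix put $A^\sharp=J^TA^TJ$. This involution reverses products and preserves both norms, and $S$ is symplectic exactly when $S^\sharp=S^{-1}$. Its two eigenspaces
$$\spl=\{X:X^\sharp=-X\},\qquad \K=\{K:K^\sharp=K\}$$
are orthogonal complements, and the first is the Lie algebra of the group. Since the group is closed, $\J$ has compact sublevel sets and attains its minimum.

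\begin{property}
Every symplectic $S$ factors as $S=UDV$, with $U,V$ orthogonal and symplectic, $D=e^\Theta$, $\Theta=\diag(u_1,\dots,u_{2N})$ and $\Theta J=-J\Theta$.
\end{property}
This is the symplectic singular value decomposition (see \cite{WCR}). After replacing $W$ by $U^TWV^T$, any given critical point may be taken to be $D$.

\begin{property}
Let $D$ be symplectic and symmetric positive definite. Every real matrix $A$ has a unique decomposition
\begin{equation}\label{split}
A=A_\parallel+A_\perp=D^{1/2}X_AD^{1/2}+D^{-1/2}K_AD^{-1/2},\qquad X_A\in\spl,\quad K_A\in\K,
\end{equation}
into parts tangent and normal to the group at $D$. In particular, $A$ is normal exactly when $\hat A:=D^{1/2}AD^{1/2}$ satisfies $\hat A^\sharp=\hat A$.
\end{property}
Indeed, $D^{1/2}$ is symplectic, so $T\mapsto D^{1/2}TD^{1/2}$ maps the group onto itself and $I$ to $D$. Throughout, $\hat A^\sharp$ means $(\hat A)^\sharp=D^{-1/2}A^\sharp D^{-1/2}$.

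\begin{property}
Such a $D$ is critical exactly when $W=D+D^{-1/2}KD^{-1/2}$ with $K\in\K$. In that case, for $X\in\spl$,
\begin{gather}
\J(D^{1/2}e^{\tau X}D^{1/2})=\J(D)+\tau^2\h(X)+\tau^3\la DXD,X^2\ra+O(\tau^4),\label{taylor}\\
\h(X)=\|D^{1/2}XD^{1/2}\|^2-\la K,X^2\ra.\label{hess}
\end{gather}
The Hessian form $\h$ is positive definite if $\|K\|_2<1$.
\end{property}
The expansion uses $\la K,X\ra=\la K,X^3\ra=0$. Applying $\sharp$ gives $\|D^{1/2}XD^{1/2}\|=\|D^{-1/2}XD^{-1/2}\|$, so this norm is at least $\|X\|$ by the Cauchy--Schwarz inequality. The last assertion then follows from $|\la K,X^2\ra|\le\|K\|_2\|X\|^2$.

A critical point is called \emph{second-order critical} if $\h\ge0$. Every local minimum is of this kind. For a real vector $e\ne0$, the direction $X=Jee^T$ has $X^2=0$ and hence $\h(X)>0$. Every other critical point is therefore a saddle with indefinite Hessian.

\section{Location of the second-order critical points}

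In this section $D=e^\Theta$ is diagonal. We first bound how fast the group leaves its tangent space. In Federer's terminology \cite{Federer}, the estimate says that the group has reach at least $\sqrt2$.

\begin{lemma}\label{reach}
If $T$ is symplectic and $\Delta=T-D$, then $2\sqrt2\,\|\Delta_\perp\|\le\|\Delta\|^2$.
\end{lemma}
{\bf Proof:} Write $X=X_\Delta$ and $K=K_\Delta$. The symplectic matrix $T'=D^{-1/2}TD^{-1/2}=I+X+D^{-1}KD^{-1}$ has inverse $I-X+DKD$. Put
$$\Omega=T'+T'^{-1}-2I=DKD+D^{-1}KD^{-1}.$$
Then $\Delta^\sharp\Delta=-D^{-1/2}\Omega D^{1/2}$ and $\Delta\Delta^\sharp=-D^{1/2}\Omega D^{-1/2}$. The singular values of the skew-symmetric matrix $\Delta^TJ\Delta$ come in equal pairs and have sum at most $\|\Delta\|^2$. Hence $\|\Delta^\sharp\Delta\|\le\|\Delta\|^2/\sqrt2$, and likewise for $\Delta\Delta^\sharp$. It follows that
$$\|\Omega\|^2=\la\Delta^\sharp\Delta,\Delta\Delta^\sharp\ra\le\tfrac12\|\Delta\|^4 .$$
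On the other hand, averaging $\|\Delta_\perp\|^2$ with the equal number $\|(\Delta_\perp)^\sharp\|^2$ gives
$$\|\Delta_\perp\|^2=\sum_{j,k}K_{jk}^2\cosh(u_j+u_k)\le\sum_{j,k}K_{jk}^2\cosh^2(u_j+u_k)=\tfrac14\|\Omega\|^2.$$
End of proof.

If $D$ is critical, then $W-D$ is normal, and for every symplectic $T$ we obtain
\begin{equation}\label{growth}
\J(T)-\J(D)=\|\Delta\|^2-2\la W-D,\Delta_\perp\ra\ge\Big(1-\frac{\|W-D\|}{\sqrt2}\Big)\|T-D\|^2 .
\end{equation}
A critical point of cost below $2$ is thus the unique global minimum, and it is nondegenerate. The main task is to exclude local minima far from $W$, about which (\ref{growth}) says nothing.

Let $W=W_0+E$ with $W_0$ symplectic, and measure the error by
$$r(E)=\min\{\|E\|_2,\ \|E\|/\sqrt2\}.$$
Suppose that $D$ is second-order critical, with $K$ as in Property 3. The symplectic matrix $Z=D^{1/2}W_0D^{1/2}$ satisfies $Z=D^2+K-\hat E$ and $Z^{-1}=D^{-2}+K-\hat E^\sharp$. Thus
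\begin{align}
\tfrac12(Z-Z^{-1})&=\sinh2\Theta-\tfrac12(\hat E-\hat E^\sharp),\label{odd}\\
\tfrac12(Z+Z^{-1})&=\cosh2\Theta+K-\tfrac12(\hat E+\hat E^\sharp).\label{even}
\end{align}
For $E=0$, (\ref{odd}) is a conjugate of the critical equation of \cite{WCR}.

To use the Hessian, take a real unit vector $e$, let $\Pi$ be the orthogonal projection onto the span of $e$ and $Je$, and set $X=J\Pi=(Je)e^T-e(Je)^T$. Then $X^2=-\Pi$, $\la K,\Pi\ra=2e^TKe$, and
$$\|D^{1/2}XD^{1/2}\|^2\le2(e^TDe)(e^TD^{-1}e)\le2(e^T\cosh\Theta\,e)^2\le2e^T\cosh^2\Theta\,e .$$
So $\h(X)\ge0$ gives $e^TKe\ge-e^T\cosh^2\Theta\,e$. Applying this to real and imaginary parts, we find
\begin{equation}\label{accretive}
\re v^*(\cosh2\Theta+K)v\ge v^*\sinh^2\Theta\,v,\qquad v\in\mathbb C^{2N}.
\end{equation}

Now suppose that $Z$ has an eigenvalue $-e^{\rho+i\theta}$ in the closed left half-plane, with unit eigenvector $v$. Put $t=\cos\theta\ge0$ and $\mu=v^*\sinh^2\Theta\,v$. Equations (\ref{odd})--(\ref{accretive}) give
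\begin{align}
\tfrac12(\hat E-\hat E^\sharp)v&=\big(\sinh2\Theta+\sinh(\rho+i\theta)\big)v,\label{c1}\\
\tfrac t2\,\re v^*(\hat E+\hat E^\sharp)v&\ge t^2\cosh\rho+t\mu.\label{c2}
\end{align}
These two relations force the error to be large.

\begin{lemma}\label{gap}
Let $E$ be real. If (\ref{c1}) and (\ref{c2}) hold for a unit vector $v$ and real $\rho,\theta$ with $t=\cos\theta\ge0$, then $r(E)\ge1$.
\end{lemma}
{\bf Proof:} Put $s=\sin\theta$, $a=D^{1/2}v$ and $b=D^{-1/2}v$. Let $\Phi=\diag(\phi_j)$ be a real matrix, to be chosen. Take the real part of the inner product of $(is+\Phi)v$ with (\ref{c1}), and add (\ref{c2}). This shows that
$$\ell:=\tfrac12\re\big[\la(e^{i\theta}+\Phi)a,Ea\ra+\la(e^{-i\theta}-\Phi)b,E^\sharp b\ra\big]$$
satisfies
\begin{equation}\label{lower}
\ell\ge\cosh\rho+t\mu+\sum_j|v_j|^2\phi_j(\sinh2u_j+t\sinh\rho).
\end{equation}

(1) Suppose $t\ge\frac12$, and choose $\Phi=0$. Then $\ell\ge1+t\mu$. Also $\ell=\la F,E\ra$, where
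$$F=\re(e^{i\theta}R),\qquad R=D^{1/2}R_0D^{1/2},\qquad R_0=\tfrac12(vv^*+J^Tvv^*J),$$
and real parts are taken entrywise. The matrix $R$ is positive semidefinite, with $\tr R=v^*\cosh\Theta\,v\le\sqrt{1+\mu}\le1+t\mu$. Hence $\ell\le(1+t\mu)\|E\|_2$.

For the Frobenius norm, write $R=R'+iR''$ with $R'$ real symmetric and $R''$ real skew-symmetric. We have $\|R\|^2\le1+\mu$ and $\|R'\|^2-\|R''\|^2=\tr\bar RR\ge0$. The positive semidefinite matrix $R_0'=\re R_0$ has trace one and commutes with $J$. Its eigenvalues therefore have even multiplicity, so $R_0'\le\frac12I$ and
$$2\|R'\|^2=2\tr(R_0'DR_0'D)\le\tr(DR_0'D)=v^*\cosh2\Theta\,v=1+2\mu.$$
Now
$$2\|F\|^2=\|R\|^2+(t^2-s^2)(\|R'\|^2-\|R''\|^2)=2s^2\|R\|^2+2(t^2-s^2)\|R'\|^2.$$
If $t^2\le s^2$, the middle expression is at most $1+\mu$. If $t^2\ge s^2$, the last is at most $1+2t^2\mu$. Both bounds are at most $(1+t\mu)^2$, so $\ell\le(1+t\mu)\|E\|/\sqrt2$. Thus $r(E)\ge1$.

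(2) Suppose $0\le t\le\frac12$, and choose $\phi_j=\frac12\tanh u_j$. Put
$$a'=(e^{i\theta}+\Phi)a,\qquad\beta=a^Ta,\qquad\gamma=\sum_ja_j^2\phi_j(2e^{i\theta}+\phi_j),$$
so that $a'^Ta'=e^{2i\theta}\beta+\gamma$. Since $\cos2\theta\le-\frac12$ and $|2e^{i\theta}+\phi_j|^2\le6$,
\begin{align*}
2\|\re(a'a^*)\|^2&=|a'|^2|a|^2+|\beta|^2\cos2\theta+\re\gamma\bar\beta\\
&\le|a'|^2|a|^2+\tfrac12|\gamma|^2\le|a|^2\big(|a'|^2+3|\Phi a|^2\big).
\end{align*}
The number $\re\la a',Ea\ra=\la\re(a'a^*),E\ra$ is also at most $\|E\|_2|a||a'|$. Therefore
$$\re\la a',Ea\ra\le r(E)\,|a|\big(|a'|^2+3|\Phi a|^2\big)^{1/2}\le r(E)\sum_j|a_j|^2(1+t\phi_j+2\phi_j^2),$$
by the arithmetic--geometric mean inequality. The same estimate holds with $(a,E,\theta,\Phi)$ replaced by $(b,E^\sharp,-\theta,-\Phi)$. Put $z_j=\sinh^2u_j$. Using $1\le\cosh u_j\le1+z_j/2$, we obtain
$$\ell\le r(E)\sum_j|v_j|^2\Big[\cosh u_j+\frac{(1+t)z_j}{2\cosh u_j}\Big]\le r(E)\big(1+\mu+\tfrac12t\mu\big).$$
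In (\ref{lower}) we have $\phi_j\sinh2u_j=z_j$ and
$$\cosh\rho+t\phi_j\sinh\rho\ge(1-t^2\phi_j^2)^{1/2}\ge1-\tfrac12tz_j.$$
Hence $\ell\ge1+\mu+\frac12t\mu$, and again $r(E)\ge1$. End of proof.

With this spectral information we can join $D$ to $W_0$ by a path in the group that lies over a straight segment of the tangent space.

\begin{lemma}\label{path}
Let $D$ be second-order critical for $W=W_0+E$, where $W_0$ is symplectic and $r(E)<1$. There is a continuous path of symplectic matrices $T_\tau$, $0\le\tau\le1$, with $T_0=D$, $T_1=W_0$ and $(T_\tau-D)_\parallel=-\tau E_\parallel$.
\end{lemma}
{\bf Proof:} By Lemma \ref{gap}, the spectrum of $Z$ lies in the open right half-plane. Define
$$\Sigma_\tau=\sinh2\Theta-\tfrac\tau2(\hat E-\hat E^\sharp)\in\spl.$$
This matrix has no eigenvalue $iy$ with $y$ real and $|y|\ge1$. Such an eigenvalue would equal $-\sinh(\rho+i\theta)$ with $\cos\theta=0$. Then (\ref{c1}) would hold for $\tau E$ and (\ref{c2}) would be trivial, contradicting Lemma \ref{gap}.

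Off these two rays, $\psi(\xi)=\xi+\sqrt{1+\xi^2}$ is holomorphic, where the principal root is taken. It satisfies $\psi(\xi)\psi(-\xi)=1$, and $\psi(\frac12(\zeta-\zeta^{-1}))=\zeta$ for $\re\zeta>0$. Hence $Z_\tau=\psi(\Sigma_\tau)$ is real and continuous in $\tau$, and $Z_\tau^\sharp=\psi(-\Sigma_\tau)=Z_\tau^{-1}$. Moreover $Z_0=D^2$, and $Z_1=Z$ by (\ref{odd}).

Set $T_\tau=D^{-1/2}Z_\tau D^{-1/2}$. For $A=T_\tau-D+\tau E$, the identity $Z_\tau-Z_\tau^{-1}=2\Sigma_\tau$ says that $\hat A=\hat A^\sharp$. So $A_\parallel=0$. End of proof.

\section{Topology analysis for targets near the group}

The path allows local estimates to be continued from $D$ all the way to $W_0$. This gives the first main result.

\begin{theorem}\label{t1}
Let $N\ge1$ and $W=W_0+E$, with $W_0\in\Sp(2N,\R)$ and $E$ real. Suppose that (a) $\|E\|<\sqrt2$, or (b) $\|E\|_2\le\frac13$. Then $\J$ has exactly one local minimum, and it is nondegenerate. Every other critical point is a saddle with indefinite Hessian.
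\end{theorem}
{\bf Proof:} Take any second-order critical point, normalize it to $D$ by Property 1, and let $T_\tau$ be the path of Lemma \ref{path}.

(a) Put $x=\|E_\parallel\|$ and $y(\tau)=\|(T_\tau-D)_\perp\|$. Lemma \ref{reach} gives $2\sqrt2\,y\le y^2+x^2$, that is,
$$(y(\tau)-\sqrt2)^2\ge2-x^2>0.$$
Since $y$ is continuous and $y(0)=0$, we have $y(1)\le\sqrt2-\sqrt{2-x^2}$. Also $\|E_\perp\|<\sqrt{2-x^2}$. Therefore
$$\|W-D\|=\|(W_0-D)_\perp+E_\perp\|<\sqrt2.$$
By (\ref{growth}), $D$ is the unique global minimum and is nondegenerate.

(b) By the Appendix, $\|X_E\|_2$ and $\|K_E\|_2$ are at most $\sqrt2/3<\frac12$. Write
$$T'_\tau=D^{-1/2}T_\tau D^{-1/2}=I+X_\tau+D^{-1}K_\tau D^{-1},\qquad X_\tau=-\tau X_E,\quad K_\tau\in\K.$$
Let $\Gamma=iJ$, a Hermitian involution with $\Gamma D=D^{-1}\Gamma$. The matrix $\Gamma K_\tau$ is Hermitian, so it has an eigenvector $v$ whose eigenvalue $\lambda$ satisfies $|\lambda|=\|K_\tau\|_2$. For $w=Dv/|Dv|$ we get $T'_\tau w=(I+X_\tau+\lambda\Gamma)w$. Now $T'_\tau$ preserves the Hermitian form $\Gamma$, and $X_\tau^T\Gamma+\Gamma X_\tau=0$. Hence
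$$2\lambda+2\lambda\,\re w^*X_\tau w+(X_\tau w)^*\Gamma X_\tau w+\lambda^2w^*\Gamma w=0.$$
This implies $2|\lambda|\le(|\lambda|+\|X_\tau\|_2)^2$, which excludes $|\lambda|=\frac12$. As $K_\tau$ is continuous and vanishes at $\tau=0$, we conclude that $\|K_1\|_2<\frac12$. The matrix $K=K_1+K_E$ of Property 3 thus has $\|K\|_2<1$. So every second-order critical point has a positive definite Hessian.

The same is true for each target $W_0+\alpha E$, $0\le\alpha\le1$. The critical points of these targets are uniformly bounded, because criticality gives $D^2-D^{-2}=\hat W-\hat W^\sharp$ and so $\|D\|_2^2-1\le2\|D\|_2\|W\|_2$. The pairs $(\alpha,S)$ with $S$ second-order critical therefore form a compact set. By the implicit function theorem, the number of such $S$ is locally constant in $\alpha$. It equals one at $\alpha=0$ by (a). End of proof.

We next show that traps appear immediately beyond the radius $\sqrt2$. Let $\Pi$ be the projection onto the coordinates $1$ and $N+1$. The target $I-\Pi$ has a circle of global minima of cost $2$, consisting of the rotations of the first mode. We will perturb it so that the Hessian stays degenerate while the cubic term in (\ref{taylor}) becomes nonzero.

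\begin{theorem}\label{t2}
Let $N\ge2$ and $\epsilon>0$. There is a nonempty open set of targets with $\|W-(I-\Pi)\|<\epsilon$, each having a nondegenerate trap of cost less than $2+\epsilon$. Hence, for every $N\ge2$, the constant $\sqrt2$ in Theorem \ref{t1} cannot be increased, and $\frac13$ cannot be replaced by any number above $1$.
\end{theorem}
{\bf Proof:} For positive definite symplectic $D$ and $K\in\K$, consider the eigenvalues of the quadratic form $\la K,X^2\ra$ on $\spl$, relative to the form $\|D^{1/2}XD^{1/2}\|^2$. At $(D,K)=(I,-\Pi)$, split $X$ into blocks according to the range and kernel of $\Pi$. The first form becomes $-\tr X_{11}^2-\tr X_{12}X_{21}$. It has the simple eigenvalue $1$, with eigenvector $J\Pi$, and its other eigenvalues are at most $\frac12$. For $(D,K)$ near $(I,-\Pi)$, there is consequently just one eigenvalue $\kappa(D,K)$ above $\frac34$. It is simple, and it and its eigenvector depend smoothly on $(D,K)$.

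We work in the first two modes, padding the following $2\times2$ blocks with zeros if $N>2$. For small $y\ne0$, let $z=3y+O(y^3)$ solve $z(1+y^2+yz)=3y$. Put
$$A=\begin{pmatrix}yz-1&z\\-z&0\end{pmatrix},\quad
B=\begin{pmatrix}1&y\\y&-yz\end{pmatrix},\quad
C=\begin{pmatrix}-1&y\\y&yz\end{pmatrix},\quad
Q=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
$$K_y=\begin{pmatrix}A&0\\0&A^T\end{pmatrix}\in\K,\qquad
X_y=\begin{pmatrix}0&B\\C&0\end{pmatrix}\in\spl,\qquad
P=\begin{pmatrix}0&Q\\Q&0\end{pmatrix}\in\spl.$$
Multiplication gives $AC+CA^T=2B$ and $BA+A^TB=2C$, that is, $X_y^TK_y+K_yX_y^T=2X_y$. So $X_y$ is an eigenvector at $(I,K_y)$ with eigenvalue $1$. Since $K_y$ is close to $-\Pi$, this eigenvalue is $\kappa(I,K_y)$.

Now let $D=e^{\alpha P}$, and let $X(\alpha)$ be a smooth eigenvector for $\kappa(D,K_y)$ with $X(0)=X_y$. Consider the cubic coefficient $c(\alpha)=\la DX(\alpha)D,X(\alpha)^2\ra$. Because $\la X,X^2\ra$ vanishes identically on $\spl$, we have $c(0)=0$, and the variation of $X(\alpha)$ does not contribute to $c'(0)$. Thus
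$$c'(0)=\la PX_y+X_yP,X_y^2\ra=2\tr\big[Q(B^2C+BC^2)\big]=8y^2(y+z)\ne0.$$
Fix a small $\alpha\ne0$ with $c(\alpha)\ne0$, and set $V=D^{-1/2}K_yD^{-1/2}/\kappa(D,K_y)$.

For the target $D+V$, the point $D$ is critical, with $\h\ge0$ and $\h(X(\alpha))=0$. By (\ref{taylor}), some symplectic $T$ is strictly closer to this target than $D$ is. The same $T$ remains strictly closer to $W=D+(1-\delta)V$ when $\delta>0$ is small. For this $W$, however, $D$ is critical with $\h(X)\ge\delta\|D^{1/2}XD^{1/2}\|^2$. So $D$ is a nondegenerate trap.

Taking $y,\alpha,\delta$ small in that order makes $W$ as close as desired to $I-\Pi$, and the cost of the trap as close as desired to $\|\Pi\|^2=2$. A nondegenerate trap persists under small changes of $W$. The last assertion follows from $\|\Pi\|=\sqrt2$ and $\|\Pi\|_2=1$. End of proof.

\section{Critical landscape topology for targets near $2I$}

Direct sums of the preceding example give exponentially many local minima. To reach $2^{\Omega(N^2)}$ we need a number of independent binary choices proportional to the dimension of the group. We first find such choices in one quadratic matrix equation. We then carry them to the symmetric involutions, to the Lagrangian Grassmannian, and finally to $\Sp(2N,\R)$, enlarging the matrices only by constant factors.

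Index $n\times n$ matrices by $0,\dots,h$, where $h=n-1$, and let $\mathcal T=\{(i,k):i+k\le h\}$.

\begin{lemma}\label{strassen}
For every $n\ge1$ there is a real symmetric $C$ for which the system
\begin{equation}\label{system}
Y=Y^T,\qquad Y_{ik}=0\ \text{ for }(i,k)\notin\mathcal T,\qquad(Y^2)_{ik}=C_{ik}\ \text{ for }(i,k)\in\mathcal T
\end{equation}
has $q\ge2^{n(n+1)/12}$ isolated real solutions $Y_1,\dots,Y_q$, all with $\|Y_j\|_2\le\frac1{10}$.
\end{lemma}
{\bf Proof:} We use a symmetric version of Strassen's weights \cite{Strassen} to deform the system to a binomial one, a standard way of producing real roots \cite{Sturmfels}. The function
$$w(i,j)=2ij+\tfrac12(i^2+j^2)-h(i+j)+\tfrac13h^2$$
satisfies $w(i,j)+w(j,k)+w(k,i)=(i+j+k-h)^2$. For $\tau>0$, set $C_{ik}=\tau^{-w(i,k)}$ and $Y_{ij}=\tau^{w(i,j)}y_{ij}$, with $y$ symmetric and supported on $\mathcal T$. The equations become
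$$\sum_j\tau^{(i+j+k-h)^2}y_{ij}y_{jk}=1,\qquad(i,k)\in\mathcal T,\quad i\le k.$$
This is a square system, polynomial in $\tau$ and $y$.

At $\tau=0$ only the term $j=h-i-k$ survives. The system then separates into independent blocks, one for each multiset $\{i,j,k\}$ with sum $h$. According as the multiset has three, two or one distinct elements, the block has the form
$$x_1x_2=x_2x_3=x_3x_1=1,\qquad x_1x_2=x_2^2=1,\qquad\text{or}\qquad x_1^2=1.$$
Each block has the two nonsingular solutions $\pm(1,\dots,1)$. There are $n(n+1)/2$ ordered triples with sum $h$, hence at least $n(n+1)/12$ blocks. By the implicit function theorem, all the resulting solutions persist, real and nonsingular, for small $\tau>0$. Finally, the scaling $(Y,C)\mapsto(\gamma Y,\gamma^2C)$ makes them small. End of proof.

In the space of real symmetric $n\times n$ matrices, fix disjoint closed balls $\mathcal B_j$ centered at $Y_j$ and containing no other solution of (\ref{system}). Each domain below carries a continuous map $Y(\cdot)$ into this space, which we call its readout. Given $\delta>0$, call a function $f$ on the domain \emph{separating} if
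\begin{enumerate}
\item for each $j$ there is a point $x$ with $Y(x)$ in the interior of $\mathcal B_j$ and $f(x)<\delta$;
\item $f(x)>\delta$ whenever $Y(x)$ lies on the boundary of some $\mathcal B_j$.
\end{enumerate}
A continuous separating function with compact sublevel sets has at least $q$ local minima, namely minimizers over the $q$ sets $\{x:Y(x)\in\mathcal B_j\}$. The following lemma is an elementary case of the persistence principle of Kohn and Sternberg \cite{KS}.

\begin{lemma}\label{transfer}
Let $\M$ be a set of matrices with a readout, and let $f$ be separating on $\M_0\subset\M$. Suppose that the functions $f_\eta$ on $\M$ satisfy:

(i) each $x\in\M_0$ is the limit, as $\eta\to0$, of points $x_\eta$ with $f_\eta(x_\eta)\to f(x)$;

(ii) if $\eta_k\to0$ and $f_{\eta_k}(x_k)\le\delta$, then a subsequence of $x_k$ converges to some $x\in\M_0$ with $f(x)\le\delta$.

Then $f_\eta$ is separating for all small $\eta$.
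\end{lemma}
{\bf Proof:} The first requirement follows from (i). If the second failed along a sequence $\eta_k\to0$, then (ii) would give a point at which it fails for $f$. End of proof.

In particular, the lemma applies to a penalized function $f+p/\eta$ on a compact set $\M$, when $f$ and $p\ge0$ are continuous on $\M$ and $\M_0=\{p=0\}$.

(1) \emph{Symmetric involutions.} Let $m=5n$, and let $\mathcal R$ be the compact set of real symmetric $m\times m$ matrices with $R^2=I$. Divide $R$ into $n\times n$ blocks, and take $Y=R_{11}$ as the readout. Consider the linear conditions
\begin{gather}
R_{12}=R_{11},\quad R_{13}=\tfrac12I,\quad R_{15}=0,\quad R_{22}=R_{24}=0,\label{lin1}\\
(R_{11})_{ik}=0\ \text{ for }(i,k)\notin\mathcal T,\qquad(R_{23}+2C)_{ik}=0\ \text{ for }(i,k)\in\mathcal T.\label{lin2}
\end{gather}
Under (\ref{lin1}), orthogonality of the first two block rows says that $R_{23}=-2Y^2$. The conditions therefore force $Y$ to solve (\ref{system}).

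Conversely, for $Y=Y_j$ the matrix
$$(A\mid B)=\left(\begin{array}{cc|ccc}
Y&Y&\frac12I&(\frac34I-2Y^2)^{1/2}&0\\
Y&0&-2Y^2&0&(I-Y^2-4Y^4)^{1/2}\end{array}\right)$$
has orthonormal rows, and $A=A^T$ has $\|A\|_2<1$. Hence $B=(I-A^2)^{1/2}V$ with $VV^T=I$. Then
$$R^{(j)}=\begin{pmatrix}A&B\\B^T&I-V^T(I+A)V\end{pmatrix}$$
belongs to $\mathcal R$, satisfies (\ref{lin1}) and (\ref{lin2}), and has readout $Y_j$.

Let $g(R)$ be the sum of the squared residuals of (\ref{lin1}) and (\ref{lin2}). By compactness there is $\delta>0$ such that $g>\delta$ whenever $R_{11}$ lies on the boundary of some $\mathcal B_j$. We fix this $\delta$ from now on. For $0<\eta<1$ define
\begin{align*}
f_1(R)={}&\|(R_{12}-R_{11},\ R_{13}-\tfrac12I,\ R_{15})\|^2+\|(R_{22},\ R_{24})\|^2\\
&+\sum_{i,k=0}^h\eta^{\,n-i-k}(R_{11})_{ik}^2+\sum_{i,k=0}^h\eta^{\,i+k-h}(R_{23}+2C)_{ik}^2 .
\end{align*}
The entries constrained by (\ref{lin2}) have weight at least $1$, and the other entries in the two sums have weight at most $\eta$. So $f_1\ge g$ and $f_1(R^{(j)})=O(\eta)$. Fix $\eta$ small enough that $f_1$ is separating.

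Each weight is a row factor times a column factor. Each of the four terms of $f_1$ is therefore of the form $\|PRQ-C'\|^2$ with constant matrices $P,Q,C'$. Expanding gives
\begin{equation}\label{four}
f_1(R)=\sum_{\nu=1}^4\tr(RP_\nu RQ_\nu)+l(R),
\end{equation}
with $P_\nu,Q_\nu$ real symmetric and $l$ affine. The number of terms does not grow with $n$, which is what keeps $N$ proportional to $n$ in the next step.

(2) \emph{The Lagrangian Grassmannian.} Let $N\ge5m$. For a complex $N\times N$ matrix $A$, write
$$\iota(A)=\begin{pmatrix}\re A&\im A\\ \im A&-\re A\end{pmatrix}$$
for the real matrix of $z\mapsto A\bar z$. These are exactly the real matrices that anticommute with $J$, and $\iota(A)^T=\iota(A^T)$. The compact set
$$\mathcal L=\{\sigma:\sigma^T=\sigma,\ \sigma^2=I,\ \sigma J=-J\sigma\}=\{\iota(U):U\text{ symmetric and unitary}\}$$
is a model of the Lagrangian Grassmannian. Its readout is the leading $n\times n$ block of $\sigma$.

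First consider only $U=\diag(U_1,\dots,U_6)$, where $U_1,\dots,U_5$ have size $m$ and $U_6$ has size $N-5m$, possibly zero. Let $M=\iota(A)$, where $A^T=-A$ is divided into blocks in the same way. Then
\begin{equation}\label{edges}
\|[\sigma,M]\|^2=2\|U\bar A-A\bar U\|^2=4\sum_{j<k}\|U_j\bar A_{jk}-A_{jk}\bar U_k\|^2.
\end{equation}
Choose $A_{12}=A_{13}=A_{14}=A_{15}=A_{23}=\lambda I$ with $\lambda>0$. The corresponding five terms vanish exactly when $U_2=\dots=U_5=\bar U_1$ and $U_2=\bar U_3$, that is, when $U_1,\dots,U_5$ all equal one real matrix $R\in\mathcal R$. For $A_{24},A_{25},A_{34},A_{35}$ choose the four matrices
$$A_\nu=\big((P_\nu-Q_\nu)+i(P_\nu+Q_\nu)\big)/\sqrt{32}.$$
Set the remaining blocks on and above the diagonal to zero.

For real symmetric $F$ and $R\in\mathcal R$ we have $\|RF\pm FR\|^2=2\|F\|^2\pm2\tr(RFRF)$. Hence
$$4\|R\bar A_\nu-A_\nu R\|^2=\tr(RP_\nu RQ_\nu)+\text{const}.$$
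So (\ref{edges}), with $l(\re U_1)$ and a suitable constant added, is a continuous extension of (\ref{four}) plus a penalty of strength $\lambda^2$. By Lemma \ref{transfer} it is separating on the block-diagonal matrices for large $\lambda$. Fix such a $\lambda$.

Next let $H_0$ be the diagonal matrix equal to $jI$ on the $j$th block, and put $H=\lambda'\diag(H_0,H_0)$. The penalty $\|[\sigma,H]\|^2$ vanishes exactly when $U$ is block-diagonal. Taking $\lambda'$ large and applying Lemma \ref{transfer} again, we obtain a separating function on all of $\mathcal L$ of the form
\begin{equation}\label{f2}
f_2(\sigma)=\|[\sigma,H]\|^2+\|[\sigma,M]\|^2-\la L,\sigma\ra+\text{const}.
\end{equation}
Here $H$ is symmetric and commutes with $J$, $M$ is skew-symmetric and anticommutes with $J$, and $L$ is a real matrix.

(3) \emph{The symplectic group.} Fix $c>1$ and put $s=\sqrt{c^2-1}$. We identify $\sigma\in\mathcal L$ with the symplectic matrix $cI+s\sigma$. As the readout of a general $S$ we take the symmetric part of the leading $n\times n$ block of $(S-cI)/s$. We claim that (\ref{f2}) is the second-order effective cost for the target
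\begin{equation}\label{target}
W_\eta=2cI+\sqrt8\,\eta\Big(H+\frac csM\Big)+\frac{\eta^2}{2s}L .
\end{equation}

Write $S=S_++S_-$, where $S_+$ commutes and $S_-$ anticommutes with $J$. These two parts are orthogonal. The equations $S^TJS=J$ and $SJS^T=J$ give
\begin{equation}\label{bog}
S_+^TS_+-S_-^TS_-=I,\qquad S_+^TS_-=S_-^TS_+,\qquad S_+S_-^T=S_-S_+^T .
\end{equation}
Put $S_+=cI+\eta a$. The first relation gives $\|S-2cI\|^2=2\eta^2\|a\|^2+\text{const}$. The other two give
\begin{equation}\label{skewpart}
c(S_--S_-^T)=\eta(S_-^Ta-a^TS_-)=\eta(aS_-^T-S_-a^T).
\end{equation}
Therefore $\la M,S\ra=(\eta/c)\la S_-M,a\ra$, while $\la H,S\ra=c\,\tr H+\eta\la H,a\ra$. Up to a term independent of $S$, the function $\eta^{-2}\|S-W_\eta\|^2$ is thus exactly
\begin{equation}\label{feta}
f_\eta(S)=2\|a\|^2-2\sqrt8\,\la H+s^{-1}S_-M,\,a\ra-s^{-1}\la L,S\ra+c_0,
\end{equation}
where the constant $c_0$ is chosen below. We check the hypotheses of Lemma \ref{transfer}.

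By (\ref{bog}), $\|S_-\|\le\|S_+\|\le c\sqrt{2N}+\eta\|a\|$. If $\eta\to0$ along a sequence on which $f_\eta(S)\le\delta$, then (\ref{feta}) shows that $a$ and $S$ stay bounded. Pass to a subsequence on which both converge. By (\ref{bog}) and (\ref{skewpart}), the limit of $S$ is $cI+s\sigma$ with $\sigma\in\mathcal L$, and the limit of $a$ lies in
$$\mathcal A_\sigma=\{a:[a,J]=0,\ [a+a^T,\sigma]=0\}.$$
The limiting value of (\ref{feta}) is
\begin{equation}\label{limit}
2\|a\|^2-2\sqrt8\,\la H+\sigma M,a\ra-\la L,\sigma\ra-(c/s)\tr L+c_0 .
\end{equation}
The matrix $H+\sigma M$ commutes with $J$, and the symmetric part of $\sigma M$ anticommutes with $\sigma$. The orthogonal projection of $H+\sigma M$ onto $\mathcal A_\sigma$ is consequently
$$G=\tfrac12(H+\sigma H\sigma)+\tfrac12(\sigma M+M\sigma).$$
The minimum over $\mathcal A_\sigma$ of the first two terms of (\ref{limit}) is attained at $a=\sqrt2\,G$ and equals
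$$-4\|G\|^2=\|[\sigma,H]\|^2+\|[\sigma,M]\|^2-4\|H\|^2-4\|M\|^2.$$
We can therefore choose $c_0$, independently of $\sigma$ and $\eta$, so that the minimum of (\ref{limit}) over $\mathcal A_\sigma$ is $f_2(\sigma)$. This proves (ii).

For (i), write $\sqrt2\,G=p+k$, with $p$ symmetric and $k$ skew-symmetric. Both commute with $J$, and $p$ commutes with $\sigma$. For small $\eta$ the matrix
$$S_\eta=e^{\eta k/c}\Big[cI+\eta p+\sigma\big((cI+\eta p)^2-I\big)^{1/2}\Big]$$
is a product of two symplectic matrices. It tends to $cI+s\sigma$, and it has $a=p+k+O(\eta)$. So $f_\eta(S_\eta)\to f_2(\sigma)$. By Lemma \ref{transfer}, $f_\eta$ is separating on $\Sp(2N,\R)$ for all small $\eta$.

This construction gives the second main result.

\begin{theorem}\label{t3}
Let $N\ge25$ and $n=\lfloor N/25\rfloor$. Every neighborhood of $2I$ contains a nonempty open set of real targets for which $\J$ has at least $2^{n(n+1)/12}$ nondegenerate local minima, at most one of which is global. For any $N$ and any real target, $\J$ has at most $2^{4N^2}$ nondegenerate critical points. The largest possible number of nondegenerate local minima is therefore $2^{\Theta(N^2)}$.
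\end{theorem}
{\bf Proof:} Choose $c$ close to $1$ and then $\eta$ small, so that $W_\eta$ lies in the interior of the given neighborhood and $f_\eta$ is separating. Nearby targets have uniformly bounded sublevel sets. By Lemma \ref{transfer} with $\M_0=\M$, their costs, scaled and shifted in the same way, are also separating.

The squared distance from a point to a submanifold of Euclidean space has only nondegenerate critical points, for almost every choice of the point \cite[Theorem 6.6]{Milnor}. Some nearby target thus has $q$ nondegenerate local minima. Move this target slightly along the segment toward one of its nearest symplectic matrices. By the triangle inequality, that matrix becomes the only global minimum, and the $q$ nondegenerate local minima persist. At least $q-1$ of them are now traps, and this remains true on an open set of targets.

For the upper bound, the critical points are the solutions of the $N(2N-1)$ equations $S^TJS=J$ and the $N(2N+1)$ equations $S^T(S-W)\perp\spl$. These are $4N^2$ quadratic equations in $4N^2$ unknowns. At a critical point, a null vector of their Jacobian is tangent to the group and lies in the kernel of the Hessian. Nondegenerate critical points are therefore nonsingular solutions, and B\'ezout's theorem bounds their number by $2^{4N^2}$. End of proof.

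\section{Examples}

The example treated in \cite{WCR} is the two-mode gate
$${\rm SUM}=\begin{pmatrix}1&0&0&0\\1&1&0&0\\0&0&1&-1\\0&0&0&1\end{pmatrix},\qquad
\|{\rm SUM}\|^2=6,\qquad\|{\rm SUM}\|_2=\frac{1+\sqrt5}2.$$
By Theorem \ref{t1}(a), the landscape has no traps if all sixteen entries are perturbed arbitrarily by less than $\sqrt2/4\approx0.35$ each. A uniform loss or gain, $W=g\cdot{\rm SUM}$, creates no traps for $|g-1|<1/\sqrt3$. For any number of such gates acting in parallel, Theorem \ref{t1}(b) excludes traps for $|g-1|\le0.2$.

As a second example, consider averaging symplectic matrices $S_1,\dots,S_k$ by minimizing $\sum_j\|S-S_j\|^2$ over the group. This is problem (\ref{cost}) with $W$ the arithmetic mean of the $S_j$. If the sample variance $k^{-1}\sum_j\|S_j-W\|^2$ is less than $2$, then some $S_j$ is at distance less than $\sqrt2$ from $W$. The average is then unique and is the only local minimum, however strongly squeezed the samples are.

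Finally, suppose that the search is restricted to the compact subgroup $\OSp(2N,\R)\cong{\rm U}(N)$. The cost becomes $-\re\tr A^*U$ plus a constant, for a complex matrix $A$ determined by $W$. At a local minimum $A^*U$ is Hermitian and positive semidefinite, so the minimum is global. The targets of Theorems \ref{t2} and \ref{t3} thus have no traps until squeezing is admitted into the search space.

\section{Conclusion}

The absence of traps found by Wu, Chakrabarti and Rabitz extends from symplectic targets to all targets at Frobenius distance less than $\sqrt2$ from the group, and for $N\ge2$ it extends to no larger radius. For unrestricted targets, the number of nondegenerate local minima can be exponential in the dimension of the group, which is the most that B\'ezout's theorem allows, up to the constant in the exponent.

Several quantities remain undetermined. The optimal radius in the spectral norm is located only between $\frac13$ and $1$. The coefficient of $N^2$ in the exponent is located only between $1/7500$ and $4$. Our traps are obtained by perturbation, and we give no lower bound on their depth or on the size of the open sets of targets that have them.

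\appendix
\section{Spectral norms of the tangent and normal components}

We prove that, for $D=e^\Theta$ and any real $E$, the matrices in (\ref{split}) satisfy
$$\|X_E\|_2\le\sqrt2\,\|E\|_2,\qquad\|K_E\|_2\le\sqrt2\,\|E\|_2.$$
The method is the Fourier representation used for Sylvester equations by Bhatia, Davis and McIntosh \cite{BDM}. Solving (\ref{split}) together with its image under $\sharp$ gives, with $w=u_j+u_k$,
$$(X_E)_{jk}=\frac{e^{w/2}E_{jk}-e^{-w/2}E^\sharp_{jk}}{2\cosh w},\qquad
(K_E)_{jk}=\frac{e^{-w/2}E_{jk}+e^{w/2}E^\sharp_{jk}}{2\cosh w}.$$
The Fourier transform of the hyperbolic secant yields
$$\frac{e^{\pm w/2}}{2\cosh w}=\int_{\R}e^{i\xi w}g_\pm(\xi)\,d\xi,\qquad g_\pm(\xi)=\frac1{4\cosh(\pi\xi/2\pm i\pi/4)}.$$
Since $|\cosh(x\pm i\pi/4)|^2=\cosh^2x-\frac12\ge\frac12\cosh^2x$, we have $\int|g_\pm|\le1/\sqrt2$. Entrywise multiplication of a matrix $A$ by $e^{\pm w/2}/(2\cosh w)$ produces
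$$\int_{\R}e^{i\xi\Theta}Ae^{i\xi\Theta}g_\pm(\xi)\,d\xi,$$
whose spectral norm is at most $\|A\|_2/\sqrt2$. Applying this to $A=E$ and $A=E^\sharp$ proves both bounds.

\end{document}
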